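# An Order-Optimal Convergence Condition for Alternating Projection with Deterministic Missing Entries

Claude

*Autonomous unpublished manuscript*

***Abstract*—The alternating projection (AP) algorithm completes a matrix by repeatedly truncating its SVD and restoring the known entries. Asadi, Aziznejad, Amerimehr and Amini analyzed it through a constant $\alpha$ that measures the overlap between the missing entries and the singular subspaces of the target $A$. They also required the zero-filled matrix to be close to $A$ in Frobenius norm. We give a condition with no such requirement. If $A$ has known rank $r$ and condition number $\kappa$, then AP converges linearly from the zero-filled matrix whenever $\alpha^2\le 1/(7\kappa\sqrt r)$. The order $1/(\kappa\sqrt r)$ is optimal for AP for all $r\ge2$ and $\kappa\ge5$. A variant with decreasing thresholds does not need the rank and converges for every condition number when $\alpha^2\le1/(24\sqrt r)$. This order is optimal for the variant. Our examples also show that the earlier theorem is false as stated, and we prove a corrected form.**

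***Index Terms*—Alternating projection, deterministic sampling, hard thresholding, matrix completion, rank minimization.**

## I. Introduction

Suppose that the entries of a matrix $A\in\mathbb R^{m\times n}$ of rank $r\ge1$ are known on a set $\Omega$ and missing on $S=\Omega^c$. The set $S$ is not random and may depend on $A$. A simple way to estimate the missing entries is to fill them with zeros and then project in turn onto the matrices of rank at most $r$ and onto the matrices that agree with the data. This is the AP algorithm. Huang and El Rouayheb [1] used it to search for index codes, and Asadi et al. [2] studied when it recovers $A$.

Let $\mathcal P_\Omega$ and $\mathcal P_S$ keep the entries in the indicated set and put zeros elsewhere. Let $A=U\Sigma V^T$ be a compact SVD, let $\sigma$ be the smallest nonzero singular value, and put $\kappa=\|A\|_2/\sigma$. The analysis in [2] rests on two assumptions:

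**H1:** $\|U^T\mathcal P_S(X)\|_F\le\alpha\|X\|_F$ for all $X$.

**H2:** $\|\mathcal P_S(X)V\|_F\le\alpha\|X\|_F$ for all $X$.

With $f=\|\mathcal P_S(A)\|_F$, Theorem 1 of [2] asserts convergence to $A$ when, in addition,
$$f<r\sigma^2,\qquad \alpha<\Big(1+\frac{(2\|A\|_2+f)f}{\sigma^2-f^2/r}\Big)^{-1}.\tag{1}$$

To see why a bound on $f$ is restrictive, take the $n\times n$ all-ones matrix with $d$ missing entries in each row and column. Here $\alpha^2=d/n$. Now place many copies along the diagonal of a larger matrix whose other entries are known zeros. No row or column has lost more information, but $f/\sigma$ grows without bound. Our main theorem covers this example for $d\le n/7$, whatever the number of copies.

Local linear convergence of AP was proved by Chunikhina et al. [3] and by Lai and Varghese [4]. Vu, Chunikhina and Raich [5] give the exact asymptotic rate and an explicit region of convergence, which is a Frobenius ball of radius less than $\sigma$. Global guarantees for related nonconvex methods, such as [6] and [7], rely on random sampling.

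For arbitrary patterns, the standard guarantees allow a fraction $O(1/(\mu r))$ of bad entries in each row and column, where $\mu$ is the incoherence. See Hsu et al. [8] and Netrapalli et al. [9], who also handle unknown locations. Related incoherence conditions appear in the analysis of iterative SVD imputation of a diagonal [10], [11]. Finally, $1-\alpha^2$ is the relative condition number of Liu et al. [12], who state a rank-independent guarantee for the convex nuclear-norm program. We do not use that statement, and we show that no rank-independent bound on $\alpha$ suffices for AP.

This paper makes three contributions.

1. We prove that the unmodified AP algorithm, run with the correct rank, converges under H1, H2 and $\alpha^2\|A\|_F\le\sigma/7$. The theorem holds under a weaker, local form of this inequality.
2. We remove the dependence on $\kappa$ by choosing the truncation rank with a decreasing threshold.
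3. We construct examples showing that the resulting bounds on $\alpha$, in terms of $r$ and $\kappa$, are optimal for these algorithms up to absolute constants.

Section II describes the two algorithms, and Section III states the convergence results. Section IV gives the matching lower bounds and compares with earlier work. Section V concludes.

## II. Algorithm

### A. The AP algorithm

Let $\mathcal L_r(X)$ denote a best approximation of $X$ of rank at most $r$, obtained by truncating an SVD.

> **Algorithm 1** (AP)
> **input:** $\Omega$, $\mathcal P_\Omega(A)$, $r$
> $C_0\leftarrow\mathcal P_\Omega(A)$
> **for** $k=0,1,2,\dots$
> $\qquad B_{k+1}\leftarrow\mathcal L_r(C_k)$
> $\qquad C_{k+1}\leftarrow\mathcal P_\Omega(A)+\mathcal P_S(B_{k+1})$

This is the iteration analyzed in [2]. Its error $E_k=C_k-A$ is supported on $S$, and
$$E_0=-\mathcal P_S(A),\qquad E_{k+1}=\mathcal P_S(B_{k+1}-A).$$

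We measure the error in a way adapted to $S$. For a column $j$, let $D_j$ be the $m\times m$ coordinate projection onto $\{i:(i,j)\in S\}$. For a row $i$, let $D_i'$ be the $n\times n$ coordinate projection onto $\{j:(i,j)\in S\}$. Define the seminorm
$$\|Y\|_{\rm loc}=\max\Big\{\max_j\|D_jY\|_F,\ \max_i\|YD_i'\|_F\Big\}.$$
It is at most $\|Y\|_F$ and can be far smaller. It nevertheless controls the spectral norm of the error.

**Lemma 1.** *If $E$ is supported on $S$, then $\|E\|_2\le\|E\|_{\rm loc}$.*

*Proof.* Let $c_j$ be the $j$th column of $E$. For a unit vector $x$,
$$\|E^Tx\|^2=\sum_j\langle D_jx,c_j\rangle^2\le\sum_j\|D_jx\|^2\|c_j\|^2=\sum_ix_i^2\|ED_i'\|_F^2\le\|E\|_{\rm loc}^2.\qquad\square$$

Lemma 1 is a weighted form of the classical bound on the spectral radius of a graph by sums of neighboring degrees [13].

### B. A variant with decreasing thresholds

When $A$ is ill conditioned, the error caused by its large singular values can hide its small ones. The following variant retains a singular value only after the error has dropped below it.

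> **Algorithm 2** (AP with decreasing thresholds)
> **input:** $\Omega$, $\mathcal P_\Omega(A)$
> $C_0\leftarrow\mathcal P_\Omega(A)$
> **for** $k=0,1,2,\dots$
> $\qquad t_k\leftarrow2^{-k}\|\mathcal P_\Omega(A)\|_F$
> $\qquad B_{k+1}\leftarrow$ the part of the SVD of $C_k$ with singular values above $t_k$
> $\qquad C_{k+1}\leftarrow\mathcal P_\Omega(A)+\mathcal P_S(B_{k+1})$

Raising the rank gradually to avoid the condition number is an established idea [9], [11], [14]. What is new here is the condition under which it is proved to work.

## III. Convergence Analysis of the Algorithms

From now on, $\alpha$ is the smallest constant for which H1 and H2 hold. Since H1 acts column by column and H2 row by row,
$$\alpha=\max_{i,j}\max\{\|D_jU\|_2,\|D_i'V\|_2\}.$$
We also use its Frobenius counterpart
$$\beta=\max_{i,j}\max\{\|D_jU\|_F,\|D_i'V\|_F\}.$$
From $\|D_jA\|_F=\|D_jU\Sigma\|_F$ and the analogous identity for $AD_i'$, we obtain
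$$\alpha\le\beta\le\sqrt r\,\alpha,\qquad \beta\sigma\le\|A\|_{\rm loc}\le\min\{\alpha\|A\|_F,\ \beta\|A\|_2\}.\tag{2}$$

We replace (1) by the following assumption.

**H3′:** $\alpha\|A\|_{\rm loc}\le\sigma/7$.

**Theorem 1.** *If H1, H2 and H3′ hold, then $3.2\alpha^2<1/2$, and Algorithm 1 satisfies*
$$\|B_{k+1}-A\|_F\le\|C_k-A\|_F\le(3.2\alpha^2)^k\|\mathcal P_S(A)\|_F\qquad(k\ge0).$$
*Each of the following conditions implies H3′:*
$$\alpha^2\|A\|_F\le\frac\sigma7,\qquad \alpha\beta\kappa\le\frac17,\qquad \alpha^2\le\frac1{7\kappa\sqrt r}.$$

For Algorithm 2, the condition number disappears.

**Theorem 2.** *Suppose that $\alpha\beta\le1/24$, which holds in particular if $\alpha^2\le1/(24\sqrt r)$. Then Algorithm 2 satisfies*
$$\operatorname{rank}(B_{k+1})\le r,\qquad\|B_{k+1}-A\|_2\le\tfrac43\,2^{-k}\|\mathcal P_\Omega(A)\|_F\qquad(k\ge0).$$

Larger values of $\alpha$ are allowed if the missing entries happen to be small. For $0\le\varepsilon<1$, put
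$$h(\varepsilon)=\frac{\alpha(2\alpha+\varepsilon)}{1-\varepsilon}.$$

**Theorem 3.** *Suppose that $\alpha<1/\sqrt2$, that $\varepsilon=\|\mathcal P_S(A)\|_2/\sigma<1$, and that*
$$h(\varepsilon)\,\|\mathcal P_S(A)\|_F<\frac{1-2\alpha^2}{1+\alpha}\,\sigma.\tag{3}$$
*Then Algorithm 1 converges linearly to $A$.*

The proofs are in the appendix.

## IV. Sharpness and Comparison

**Theorem 4.** *There is an absolute constant $c$ with the following properties.*

*(a) For all $r\ge2$ and $\kappa\ge5$, there is an instance of rank $r$ and condition number $\kappa$, with $\alpha^2\le c/(\kappa\sqrt r)$, on which Algorithm 1 has $\|B_k-A\|_2\ge\sigma$ for every $k\ge1$. For $\kappa=5$ and all sufficiently large $r$, this instance also satisfies (1).*

*(b) For every $r\ge2$, there is an instance of rank $r$, with $\alpha^2\le c/\sqrt r$, on which Algorithm 2 does not converge to $A$.*

*(c) If $1/7$ in H3′ is replaced by any constant greater than $1$, convergence to $A$ can fail.*

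**The earlier theorem.** Part (a) contradicts Theorem 1 of [2], even for arbitrarily small $\alpha$. Equation (23) of that paper assumes that the projection onto the leading singular subspace of $C_k$ fixes $A$, which need not be true.

The conclusion does hold if (1), with a positive denominator, is supplemented by
$$\|\mathcal P_S(A)\|_2\le(1-2\sqrt\alpha)\sigma.$$
The case $\alpha=0$ is trivial. Otherwise (1) gives $\alpha(1+f/\sigma)^2<1$, so $\alpha f<\sqrt\alpha\,\sigma$. The extra condition gives $\alpha\le1/4$ and $2\alpha+\varepsilon\le1$. The left side of (3) is therefore below $\sigma/2$, while its right side is at least $0.7\sigma$.

**Frobenius closeness.** H1 gives $f\le\alpha\|A\|_F$. Suppose that $f$ has this order, and write $F=\|A\|_F/\sigma$. The three analyses then place the following restrictions on $\alpha$.

| Analysis of AP | Restriction |
|---|---|
| Zero-filled start lies in the ball of [5] | $\alpha\lesssim F^{-1}$ |
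| Condition (1), asserted in [2] | $\alpha\lesssim F^{-2/3}$ |
| Theorem 1 | $\alpha\lesssim F^{-1/2}$ |

The local result of [5] also applies to some patterns with $\alpha\ge1/\sqrt2$, which we do not treat.

**Incoherence.** Suppose that the rows of $U$ and $V$ have squared norms at most $\mu r/m$ and $\mu r/n$, and that at most a fraction $\delta$ of each row and column is missing. Then $\alpha\beta\le\beta^2\le\delta\mu r$. Theorem 2 thus contains the usual condition $\delta\lesssim1/(\mu r)$ for known missing locations. For typical subspaces it allows considerably more.

**Corollary 1.** *Let $m=n$, $r\le n/16$ and $\delta=d/n$ with an integer $1\le d\le n$. Let the column and row spaces of $A$ each be uniformly distributed. With probability at least $1-1/n-2e^{-n/32}$, Algorithm 2 converges to $A$ for every pattern with at most $d$ missing entries in each row and column, provided that*
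$$960\sqrt r\,\big(\delta\log(e/\delta)+r/n\big)\le1.$$
*The same holds for Algorithm 1 with $280\kappa$ in place of $960$.*

For $r\ge2$ up to a small multiple of $n^{2/3}$, Algorithm 2 therefore tolerates an adversarial fraction of order $1/(\sqrt r\log r)$, compared with order $1/r$ from incoherence alone.

## V. Conclusion

We determined, up to absolute constants, how small the constant in H1 and H2 must be to guarantee that AP recovers a matrix from the zero-filled start. For $r\ge2$ and $\kappa\ge5$, the threshold for $\alpha^2$ has order $1/(\kappa\sqrt r)$. With decreasing thresholds it has order $1/\sqrt r$. The exact constants remain open.

These are recovery theorems, and they do not show that AP finds short index codes. In an index coding instance, conjugating $A$ by a diagonal sign matrix preserves both the data and all the hypotheses above. Hypotheses of this kind therefore cannot single out a non-diagonal completion there.

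## Appendix

Write $P=UU^T$ and $Q=VV^T$, and let $\Pi^\perp=I-\Pi$ for an orthogonal projection $\Pi$. As in the entrywise analysis of [9], we show that the singular subspaces of the iterates inherit the spread of the true ones. Here the spread is measured by the pair $(\alpha,\beta)$, and the error by $\|\cdot\|_{\rm loc}$.

### A. One truncation step

**Lemma 2.** *Let $\Pi$ be an orthogonal projection with $\|D_j\Pi\|_2\le a$ and $\|D_j\Pi\|_F\le b$ for all $j$.*

*(i) If $E$ is supported on $S$, each column of $\Pi E$ has norm at most $a$ times that of the same column of $E$.*

*(ii) If $Y=\Pi Y$, each column of $\mathcal P_S(Y)$ has norm at most $a$ times that of the same column of $Y$. Moreover,*
$$\|\mathcal P_S(Y)\|_{\rm loc}\le\max_i\max\{a\|YD_i'\|_F,\ b\|YD_i'\|_2\}.$$

*The transposed statements hold for projections acting on the right.*

*Proof.* In (i), the $j$th column is multiplied by $\Pi D_j$. In (ii), it is multiplied by $D_j\Pi$. This proves both column bounds and gives $\|\mathcal P_S(Y)D_i'\|_F\le a\|YD_i'\|_F$.

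Let $\pi_i^T$ be the $i$th row of $\Pi$. The $i$th row of $\mathcal P_S(Y)$ is $\pi_i^TYD_i'$. Hence
$$\|D_j\mathcal P_S(Y)\|_F^2\le\sum_{i:(i,j)\in S}\|\pi_i\|^2\|YD_i'\|_2^2\le b^2\max_i\|YD_i'\|_2^2.\qquad\square$$

Applying the column bound of (ii) to $A=PA$, and the row bound to $A=AQ$, gives
$$\|E_0\|_{\rm loc}\le\alpha\|A\|_{\rm loc},\qquad\|E_0\|_F\le\alpha\|A\|_F.\tag{4}$$

In Lemmas 3–5, $E$ is supported on $S$, $X=A+E$, and $B=\hat U\hat\Sigma\hat V^T$ is a truncated SVD of $X$. We put
$$\hat P=\hat U\hat U^T,\quad\hat Q=\hat V\hat V^T,\quad R=X-B,\quad E^+=\mathcal P_S(B-A).$$
Then $B=\hat PX=X\hat Q$ and $R=\hat P^\perp R=R\hat Q^\perp$. Also,
$$B-A=\hat PE-\hat P^\perp A,\qquad\hat P^\perp A=R-\hat P^\perp E.\tag{5}$$
Define $\hat\alpha$ and $\hat\beta$ like $\alpha$ and $\beta$, using $\hat U$ and $\hat V$. They are zero if nothing is retained.

**Lemma 3.** *Suppose that $\|E\|_{\rm loc}\le\eta$, that $\|R\|_2\le\rho$, and that all retained singular values are at least $s>\eta$. Put $g=(s+\eta)/(s-\eta)$. Then $\hat\alpha\le g\alpha$, $\hat\beta\le g\beta$, and*
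$$\|E^+\|_{\rm loc}\le\alpha\beta\big((g+1)^2\eta+\rho\big).$$

*Proof.* Lemma 1 gives $\|E\|_2\le\eta$. Since $X\hat V=\hat U\hat\Sigma$,
$$\hat U=T+E\hat V\hat\Sigma^{-1},\qquad T=A\hat V\hat\Sigma^{-1}.$$
Thus $T=PT$ and $\|T\|_2\le1+\eta/s$. The row form of Lemma 2(i) gives $\|D_jE\hat V\|_F\le\hat\alpha\eta$. Consequently,
$$\|D_j\hat U\|_2\le\alpha\Big(1+\frac\eta s\Big)+\hat\alpha\frac\eta s,\qquad \|D_j\hat U\|_F\le\beta\Big(1+\frac\eta s\Big)+\hat\alpha\frac\eta s.$$
The same bounds hold for $D_i'\hat V$. Taking maxima and using $\hat\alpha\le\hat\beta$ yields $\hat\alpha\le g\alpha$ and $\hat\beta\le g\beta$.

Next write $B-A=Y_1+Y_2$, where
$$Y_1=P(\hat PE-\hat P^\perp A),\qquad Y_2=P^\perp B=E\hat Q-PE\hat Q.$$

For $Y_1$, Lemma 2(i) gives $\|\hat PED_i'\|_F\le g\alpha\eta$. By (5), $\|\hat P^\perp A\|_2\le\rho+\eta$. Since $\hat P^\perp A=\hat P^\perp AQ$ and $\alpha\le\beta$, it follows that
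$$\|Y_1D_i'\|_2\le\alpha\big((g+1)\eta+\rho\big),\qquad\|Y_1D_i'\|_F\le\beta\big((g+1)\eta+\rho\big).$$
Lemma 2(ii) with $\Pi=P$ now gives
$$\|\mathcal P_S(Y_1)\|_{\rm loc}\le\alpha\beta\big((g+1)\eta+\rho\big).$$

For $Y_2$, we have $\|D_jE\hat Q\|_F\le g\alpha\eta$. The matrix $D_jPE\hat Q$ has spectral norm at most $\alpha\eta$ and Frobenius norm at most $\beta\eta$. Therefore
$$\|D_jY_2\|_2\le(g+1)\alpha\eta,\qquad\|D_jY_2\|_F\le(g+1)\beta\eta.$$
Since $Y_2=Y_2\hat Q$, the transposed Lemma 2(ii), with constants $g\alpha$ and $g\beta$, gives
$$\|\mathcal P_S(Y_2)\|_{\rm loc}\le g(g+1)\alpha\beta\eta.$$
Adding the two estimates proves the lemma. $\square$

The first estimate in the next lemma is Wedin's argument [15] combined with H1 and H2.

**Lemma 4.** *Let $B=\mathcal L_r(X)$ and $\|E\|_2\le\varepsilon\sigma$ with $\varepsilon<1$. Then*
$$\|\hat P^\perp A\|_F\le\frac{\alpha\|E\|_F}{1-\varepsilon},\qquad\|E^+\|_F\le h(\varepsilon)\|E\|_F.$$

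*Proof.* Take $\hat P$ and $\hat Q$ of rank $r$, and put $\omega=\max\{\|\hat P^\perp A\|_F,\|A\hat Q^\perp\|_F\}$. Both $\|\hat P^\perp P\|_F$ and $\|\hat Q^\perp Q\|_F$ are at most $\omega/\sigma$. Weyl's inequality gives $\|R\|_2\le\varepsilon\sigma$, so
$$\|PR\|_F\le\varepsilon\omega,\qquad\|RQ\|_F\le\varepsilon\omega.$$
By (5), $\hat P^\perp A=RQ-\hat P^\perp EQ$. This identity and its transposed version give $\omega\le\varepsilon\omega+\alpha\|E\|_F$. Hence
$$\omega\le w:=\frac{\alpha\|E\|_F}{1-\varepsilon}.$$

Let $Z=B-A=E-R$. Both $\|PZ\|_F$ and $\|ZQ\|_F$ are at most $\alpha\|E\|_F+\varepsilon w=w$. Also $P^\perp ZQ^\perp=P^\perp\hat PEQ^\perp$. As $P$ and $\hat P$ have equal rank, $\|P^\perp\hat P\|_F=\|\hat P^\perp P\|_F$, and so $\|P^\perp ZQ^\perp\|_F\le\varepsilon w$.

Apply $\mathcal P_S$ to $Z=PZ+P^\perp ZQ+P^\perp ZQ^\perp$, and use Lemma 2(ii) on the first two terms. This gives $\|E^+\|_F\le(2\alpha+\varepsilon)w$. $\square$

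**Lemma 5.** *Suppose that $\alpha\beta\le1/7$, $\|E\|_{\rm loc}\le\sigma/7$ and $B=\mathcal L_r(X)$. Then*
$$\|E^+\|_{\rm loc}\le\sigma/7,\qquad\|E^+\|_F\le3.2\alpha^2\|E\|_F,\qquad\|B-A\|_F\le\|E\|_F.$$

*Proof.* By Lemma 1 and Weyl's inequality, Lemma 3 applies with $\eta=\rho=\sigma/7$ and $s=6\sigma/7$. Then $g=7/5$, and
$$\|E^+\|_{\rm loc}\le\frac{169}{25}\,\alpha\beta\,\frac\sigma7\le\frac\sigma7.$$
Lemmas 3 and 4 also give $\hat\alpha\le\frac75\alpha$ and $\|\hat P^\perp A\|_F\le\frac76\alpha\|E\|_F$. By (5) and Lemma 2,
$$\|E^+\|_F\le\hat\alpha^2\|E\|_F+\alpha\|\hat P^\perp A\|_F\le\Big(\frac{49}{25}+\frac76\Big)\alpha^2\|E\|_F\le3.2\alpha^2\|E\|_F.$$
Finally, $\|B-A\|_F\le(\frac75+\frac76)\alpha\|E\|_F\le\|E\|_F$, because $\alpha^2\le\alpha\beta\le1/7$. $\square$

### B. Convergence

*Proof of Theorem 1.* By (2), (4) and H3′, we have $\alpha^2\le\alpha\beta\le1/7$ and $\|E_0\|_{\rm loc}\le\sigma/7$. Lemma 5 then applies at every step, by induction. The three sufficient conditions follow from (2). $\square$

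*Proof of Theorem 2.* We show that $\|E_k\|_{\rm loc}\le t_k/3$ for all $k$. By (4),
$$\|E_0\|_F^2\le\alpha^2\big(\|E_0\|_F^2+t_0^2\big).$$
Since $\alpha^2\le1/24$, this gives $\|E_0\|_{\rm loc}\le\|E_0\|_F\le t_0/\sqrt{23}$. It also shows that $t_0>0$, as $A\neq0$.

For the induction step, apply Lemma 3 with $\eta=t_k/3$ and $s=\rho=t_k$. Then $g=2$, and
$$\|E_{k+1}\|_{\rm loc}\le4\alpha\beta t_k\le t_k/6=t_{k+1}/3.$$
Lemma 1 now gives $\sigma_{r+1}(C_k)\le t_k/3$, so at most $r$ singular values are retained. It also gives $\|B_{k+1}-A\|_2\le t_k+t_k/3$. $\square$

*Proof of Theorem 3.* The function $h$ is nondecreasing, and $h(x)<1$ for $0\le x<(1-2\alpha^2)/(1+\alpha)$. By Lemma 4 and (3), $x_1=\|E_1\|_F/\sigma$ lies in this range. Since $\|E_k\|_2\le\|E_k\|_F$, induction with Lemma 4 gives $\|E_{k+1}\|_F\le h(x_1)\|E_k\|_F$ for $k\ge1$. The optimality of $\mathcal L_r$ gives $\|B_{k+1}-A\|_F\le2\|E_k\|_F$. $\square$

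*Proof of Corollary 1.* Represent the column space by $G(G^TG)^{-1/2}$, where $G$ is an $n\times r$ standard Gaussian matrix. For its submatrix $G_I$ on $d$ fixed rows, the Gaussian singular value bounds [16, Theorem II.13] state that each of the events
$$\|G_I\|_2>\sqrt d+\sqrt r+t,\qquad\sigma_{\min}(G)<\sqrt n-\sqrt r-t$$
has probability at most $e^{-t^2/2}$.

In the first, take $t=2\sqrt{d\log(en/d)}$ and sum over the at most $(en/d)^d$ sets $I$. The total probability is at most $1/(en)$. In the second, take $t=\sqrt n/4$, so that $\sigma_{\min}(G)\ge\sqrt n/2$ outside an event of probability at most $e^{-n/32}$. Treat the row space in the same way. With the stated probability, every admissible pattern then satisfies
$$\alpha^2\le40\big(\delta\log(e/\delta)+r/n\big),$$
and Theorems 1 and 2 apply. $\square$

### C. Proof of Theorem 4

**Step 1: one missing entry.** Let $u=(a,\sqrt{1-a^2})^T$ with $0<a<1$, and put
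$$A=\kappa uu^T\oplus\kappa I_{r-2}\oplus(1),\qquad S=\{(1,1)\}.$$
For $\kappa\ge1$ we have $\sigma=1$, $\alpha=a$ and $\alpha\|A\|_{\rm loc}=\kappa a^2$.

The leading $2\times2$ block of $C_0$ has determinant $-\kappa^2a^2(1-a^2)$ and spectral norm at most $\kappa$. Both of its singular values are therefore at least $\kappa a^2(1-a^2)$. If this number exceeds $1$, then $\mathcal L_r$ retains the whole block and deletes the last diagonal entry. Hence $C_1=C_0$, and $\|B_k-A\|_2\ge1$ for all $k\ge1$.

Fixing $\kappa a^2>1$ and letting $a\to0$ proves (c). Taking $a^2=2/\kappa$ proves (a) for $r<r_0:=10^{11}$, provided that $c\ge2\sqrt{r_0}$. For these ranks, (b) follows from $A=I_r$ and $S=\{(1,1)\}$: here $\alpha=1$, and the missing entry stays zero. Assume from now on that $r\ge r_0$.

**Step 2: the pattern.** Let $q=101$. Choose the largest $\nu\le r$ of the form $1+q+\dots+q^d$, and let $M$ be the $\nu\times\nu$ point–hyperplane incidence matrix of $d$-dimensional projective space over $\mathbb F_q$. Each row and column of $M$ contains $\ell=(\nu-1)/q$ ones. Two distinct rows, or two distinct columns, share $\lambda=(\ell-1)/q$ ones. Put
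$$J=\frac{\mathbf 1\mathbf 1^T}{\nu},\qquad W=\frac{M-\ell J}{\sqrt{\ell-\lambda}},\qquad p=\frac\ell\nu<\frac1{100},\qquad L=\frac{\ell}{\sqrt{\ell-\lambda}}.$$
Then $WJ=JW=0$ and $WW^T=W^TW=I-J$. With $\circ$ denoting the entrywise product,
$$M\circ W=(1-p)(W+LJ),\qquad M\circ J=\frac pL(W+LJ).\tag{6}$$
The maximality of $\nu$ gives $r\le q\nu$. Hence $\ell\ge r/(2q^2)$, and
$$L\ge\sqrt\ell\ge\sqrt r/143\ge2000.$$

For $3\times3$ matrices $K,G$ and a scalar $z$, define
$$\Phi(K,G,z)=(K\otimes W+G\otimes J)\oplus\kappa I_{r-\nu}\oplus(z).$$
The two Kronecker terms have orthogonal row spaces and orthogonal column spaces. The singular values of $\Phi$ are thus those of $K$, each repeated $\nu-1$ times, together with those of $G$, $r-\nu$ copies of $\kappa$, and $|z|$.

Set
$$a^2=\frac4{(1-p)L\kappa},\qquad u=(a,a,\sqrt{1-2a^2})^T,\qquad K_*=-\kappa uu^T,\qquad A=\Phi(K_*,0,1).$$
The nonzero singular values of $A$ are $\kappa$, repeated $r-1$ times, and $1$.

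View the first summand as a $3\times3$ array of $\nu\times\nu$ blocks. Let $S$ consist of all of block $(1,1)$, together with the support of $M$ in each block indexed by $\mathcal I=\{(1,2),(2,1),(2,2)\}$. Missing entries occur only in the first two block rows and block columns. Therefore
$$\alpha^2\le2a^2\le\frac{1200}{\kappa\sqrt r}.\tag{7}$$

**Step 3: the reduced iteration.** Suppose that $B_{k+1}=\Phi(\hat K,\hat G,0)$. By (6), $C_{k+1}=\Phi(K_{k+1},G_{k+1},1)$, where $K_{k+1}-K_*$ and $G_{k+1}$ vanish outside their leading $2\times2$ blocks, and
$$\begin{aligned}
&(K_{k+1})_{11}=\hat K_{11},\qquad(G_{k+1})_{11}=\hat G_{11},\\
&(G_{k+1})_{ij}=L(K_{k+1}-K_*)_{ij}=(1-p)L(\hat K-K_*)_{ij}+p\,\hat G_{ij}\quad\text{for }(i,j)\in\mathcal I.
\end{aligned}\tag{8}$$
The same formulas with $\hat K=\hat G=0$ describe $C_0$. Put
$$x_k=(G_k)_{11},\qquad y_k=L\max_{i,j}|(K_k-K_*)_{ij}|.$$
Then $y_0=L\kappa a^2<4.05$, and the leading block of $G_0$ is $4\begin{pmatrix}0&1\\1&1\end{pmatrix}$.

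Suppose that $y_k\le y_0$. Then
$$\|K_k-K_*\|_F\le2y_k/L<0.01,$$
so $\sigma_1(K_k)>4.9$ and $\sigma_2(K_k)<0.01$. If also
$$\sigma_1(G_k)>\max\{1,\sigma_2(G_k)\},\qquad\sigma_2(G_k)<4,\tag{9}$$
then the $r$ largest singular values of $C_k$ are the $\nu-1$ copies of $\sigma_1(K_k)$, the $r-\nu$ copies of $\kappa$, and $\sigma_1(G_k)$. They strictly exceed all the others. Hence
$$B_{k+1}=\Phi\big(\mathcal L_1(K_k),\mathcal L_1(G_k),0\big).\tag{10}$$

Now apply Lemma 5 to the rank-one matrix $K_*$ with its leading $2\times2$ block missing. For this small problem both constants equal $\sqrt2\,a$, where $a^2<1/2000$, and the error has Frobenius norm below $0.01<\kappa/7$. We obtain
$$L\,\big|(\mathcal L_1(K_k)-K_*)_{ij}\big|\le12.8a^2y_k\le y_k/100\qquad(i,j\le2).\tag{11}$$

**Step 4: the spurious component persists.** Let $\varphi=(1+\sqrt5)/2$. The nonzero singular values of $G_0$ are $4\varphi\approx6.47$ and $4/\varphi\approx2.47$, so (9) holds for $k=0$. The leading block of $\mathcal L_1(G_0)$ is
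$$\frac4{\sqrt5}\begin{pmatrix}1&\varphi\\\varphi&\varphi^2\end{pmatrix},$$
and its entries are below $4.7$. By (8) and (11), $x_1=4/\sqrt5>1.78$ and $y_1<0.1$.

Suppose that $x_k\ge1.5$ and $y_k\le0.1$. The entries of $G_k$ indexed by $\mathcal I$ have absolute value at most $y_k$. Thus $\sigma_1(G_k)\ge x_k$ and $\sigma_2(G_k)\le2y_k$, which gives (9). Each entry of $\mathcal L_1(G_k)$ differs from that of $G_k$ by at most $2y_k$. By (8) and (11),
$$x_{k+1}\ge x_k-2y_k,\qquad y_{k+1}\le\frac{y_k}{100}+3py_k\le\frac{y_k}{25}.$$
Induction gives, for all $k\ge1$,
$$y_k\le0.1\cdot25^{1-k},\qquad x_k\ge1.78-0.2\cdot\frac{25}{24}>1.5.\tag{12}$$
So (10) holds at every step. The last diagonal entry of $B_{k+1}$ is always $0$, whereas that of $A$ is $1=\sigma$. With (7), this proves the first assertion of (a).

Furthermore, since $L^2\ge\ell=(\nu-1)/q$,
$$\|\mathcal P_S(A)\|_F^2=(\nu-1)\|K_0-K_*\|_F^2+\|G_0\|_F^2\le4qy_0^2+48<82^2.$$
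Fix $\kappa=5$ and let $r\to\infty$. Then $f<82$, $\sigma=1$ and $\alpha\to0$, so both inequalities in (1) eventually hold. This completes (a).

**Step 5: decreasing thresholds.** Take the same instance with $\kappa=5$. Replace its last diagonal entry by a number $z\ge1$ chosen so that $t_0=3.3\cdot2^j$ for some integer $j\ge1$. This changes neither the rank nor $\alpha$. Algorithm 2 acts separately on the direct summands.

During the first $j$ steps the threshold is at least $6.6$. This exceeds both $\sigma_1(K_0)$ and $\sigma_1(G_0)$, so $C_j=C_0$. At step $j$ the threshold is $3.3$, and exactly the leading singular values of $K_0$ and $G_0$ are retained from the first summand.

At step $j+k$ with $k\ge1$, the threshold is $3.3\cdot2^{-k}$. By (12) and $x_1>1.78$,
$$\max\{\sigma_2(K_k),\sigma_2(G_k)\}\le2y_k<3.3\cdot2^{-k}<\min\{\sigma_1(K_k),\sigma_1(G_k)\}.$$
The first summand therefore follows the same sequence $(K_k,G_k)$ as in Step 4. Since $x_k>1.5$ for all $k\ge1$, the iterates do not converge to $A$. This proves (b). $\square$
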